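# On the Curse of Dimensionality in Iterative Learning Predictive Control with Finite Preview and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed points of Learning Model Predictive Control (LMPC) are known to be optimal under a Linear Independence Constraint Qualification (LICQ). In this note we ask how many iterations learning must take. We consider linear-quadratic tasks of duration $T$ with time-varying polyhedral constraints, softened by a quadratic penalty of weight $\kappa$. We allow every controller that sees the constraints $N$ steps ahead and records $b$ bits per time step, with unlimited computation and randomization.

We prove that, in the worst case and up to polylogarithmic factors, every such controller needs $(T/N)^{1/3-\epsilon}$ iterations to come within a factor two of the optimal cost. This holds for an integrator whose dimension $n$ is polylogarithmic in $T$ and $b$, with $\kappa$ polynomial in $n$ and $T$, and with the LICQ satisfied everywhere. On long tasks the number of iterations can therefore be exponential in a fixed power of $n$, although the problem is convex and the initial state is fixed. For long tasks with time-varying dynamics of polylogarithmic dimension, we prove a lower bound of $\kappa^{1/2-\epsilon}$ in the same sense. A controller with horizon one attains the exponent $1/2$.

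## I. Introduction

A predictive controller optimizes over a short window and summarizes the rest of the task by a terminal set and a terminal cost. When the task is repeated, these summaries can be learned. LMPC [1], [2] builds them from the states and costs of earlier executions, and its closed-loop cost never increases. Rosolia, Lian, Maddalena, Ferrari-Trecate and Jones [3] showed that, for constrained linear systems, an LICQ condition on short windows makes every fixed point optimal. Their result leaves open how many iterations are needed, and whether storing more information, such as multipliers or curvature, would make learning fast.

There is reason to hope that it would. LMPC has to learn only one trajectory, and the problem is convex. A sum of Lipschitz convex terms, each involving $O(n)$ variables, can be minimized with about $n$ subgradient queries per term [4] and about $n^2$ communicated words per term [5], up to logarithmic factors. A controller could record that much in a single iteration. However, these methods choose which term to inspect next, whereas a controller meets the stages in the order of time.

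The available lower bounds do not settle the question. The exponential bounds for dual dynamic programming in [6] concern particular algorithms. The bound of order $\sqrt\kappa$ for distributed optimization in [7] restricts the operations of the algorithm and needs a dimension at least as large as the number of rounds. The parallel oracle bounds of [8], [9] grow more slowly than the dimension. The multi-pass bounds for planar linear programs in [10] are at most logarithmic in the number of constraints.

We give a negative answer for tasks whose constraints vary in time and are visible only within the prediction horizon. First, we show that every controller with finite preview and memory needs, in the worst case, a number of iterations polynomial in $T/N$, already in polylogarithmic dimension. To our knowledge, this is the first lower bound of this generality that rules out $\mathrm{poly}(n,\log T,\log\kappa)$ iterations. Second, we show that in polylogarithmic dimension the worst-case exponent of $\kappa$ is $1/2$.

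The proofs encode pointer chasing [11] in convex constraints. The difficulty is that convexity allows mixtures of pointers, and each step amplifies the resulting error. Our main tool is a recursive construction that keeps the amplification bounded. Each level of the recursion multiplies the length of the chase but only adds to the state dimension. It uses the Kautz–Singleton code [12] and conditioning on one coordinate, as in the Sherali–Adams hierarchy [13]. Nearly orthogonal vectors appear in the lower bounds of [8], and controlling errors by redundant copies goes back to von Neumann [14].

*Notation:* The Euclidean norm is $\|\cdot\|$ and the associated distance to a set is $\operatorname{dist}$. The norm of a sequence is that of the stacked vector. We write $\operatorname{cone}$ for the conic hull, $\mathbf 1$ for the vector of ones and $\mathbb F_q$ for the field with $q$ elements.

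## II. Problem Formulation

Consider the linear system

$$x_{t+1}=A_tx_t+B_tu_t,\qquad z_t=(C_tx_t,u_t),\qquad x_0=x_S, \tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^d$ and output $z_t\in\mathbb R^{n_z}$, for $t=0,\dots,T-1$. The output is subject to the soft constraints

$$z_t-s_t\in\mathcal Z_t=\{z:F_tz\le f_t\}, \tag{2}$$

where $s_t$ is a slack variable and the polyhedron $\mathcal Z_t$ contains the origin in its interior. Given a weight $\kappa\ge1$, the *task* is to solve

$$J^*=\min_{u,s}\ \sum_{t=0}^{T-1}\big(\|z_t\|^2+\kappa\|s_t\|^2\big)\quad\text{subject to (1) and (2)}. \tag{3}$$

Every input sequence is feasible. Eliminating the slack gives the stage cost

$$h_t(z)=\|z\|^2+\kappa\operatorname{dist}(z,\mathcal Z_t)^2,$$

which is smooth and strongly convex with condition number at most $1+\kappa$. The task is repeated from $x_S$, and the cost of iteration $j\ge1$ is $J^j=\sum_th_t(z_t^j)$.

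We say that a task *satisfies the LICQ* if the following holds for the restriction of (3) to any window of at least one step with fixed initial and final states. At every feasible point, the gradients of the equality constraints and of the active inequality constraints are linearly independent. This is a stronger form of the condition in [3], which concerns one window length and optimal points only.

## III. Learning Predictive Controllers

### A. Controller Class

The *known data* are $T$, $\kappa$, $x_S$ and all matrices $A_t,B_t,C_t$.

**Definition 1.** An *$(N,b)$-controller* has a random seed and keeps a record, which is initially empty and is never erased. At time $t$ of each iteration it performs two operations.

1. It appends $b$ bits to the record. They are an arbitrary function of the known data, the seed, the record so far and the sets $\mathcal Z_t,\dots,\mathcal Z_{\min(t+N,T)-1}$.
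2. It applies an input $u_t$, which is an arbitrary function of the known data, the seed and the updated record.

The state can be computed from the record, so no separate measurement is needed. Offline computation between iterations is also covered.

**Remark 1.** A finite-precision implementation of LMPC, with safe sets indexed by time, is an $(N,b)$-controller. It can start from the trajectory with $u=0$, and it records its inputs and stage costs. The class also contains variants that store multipliers, cuts or Hessians, that explore at random, or that fit a model to all stored data. Some limit on precision is necessary, since one real number could encode a whole set $\mathcal Z_t$.

### B. An Upper Bound

The following benchmark is a finite-precision version of operator splitting for optimal control [15], with the contraction factor of [16].

**Proposition 1.** *Let $\eta\in(0,1]$ and $\omega=\sqrt{1+\kappa}$. There is a deterministic $(1,b)$-controller with $b=O(n_z\log(2n_zT\kappa/\eta))$ such that, on every task,*

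$$J^j\le(1+\eta)J^*\qquad\text{for all }j\ge1+\frac\omega2\ln\frac{4\omega^3}{\sqrt\eta}.$$

**Proof:** See Appendix C. ∎

## IV. Lower Bounds on the Number of Iterations

A *family* is a finite set of tasks with the same known data.

**Definition 2.** For given $N$ and $b$, a family *requires more than $R$ iterations* if, for every $(N,b)$-controller, it contains a task on which

$$\Pr\big[J^j>2J^*\text{ for all }1\le j\le R\big]\ge0.95,$$

where the probability is over the seed.

### A. Task Duration and State Dimension

**Theorem 1.** *For every $\epsilon\in(0,1/3)$ there is a constant $c\ge1$ with the following property. Let $T\ge N\ge1$ and $b\ge1$ be integers, and let $L=\lceil\log_2(8Tb)\rceil$. Then there is a family of tasks of duration $T$, all satisfying the LICQ, with*

$$x_{t+1}=x_t+u_t,\qquad z_t=(x_t,u_t),\qquad n\le L^c,\qquad\kappa=10^4nT^3,$$

*which requires more than $L^{-c}(T/N)^{1/3-\epsilon}$ iterations.*

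**Proof:** See Appendix B. ∎

**Corollary 1.** *There is $\beta>0$ such that the following holds for all sufficiently large $n$. Some family of integrator tasks satisfying the LICQ, of dimension at most $n$ and with $\log T$ and $\log\kappa$ of order $n^\beta$, requires more than $2^{n^\beta}$ iterations whenever $N,b\le2^{n^\beta}$.*

**Proof:** Take $\epsilon=1/12$, $\beta=1/(2c)$ and $m=\lceil n^\beta\rceil$. Apply Theorem 1 with $N=b=2^m$ and $T=2^{9m}$, so that $L=10m+3$. For large $n$ we have $L^c\le n$ and $L^{-c}(T/N)^{1/4}=L^{-c}2^{2m}\ge2^m$. Controllers with smaller $N$ or $b$ are special cases. ∎

### B. Penalty Weight

**Theorem 2.** *For every $\epsilon\in(0,1/3)$ there is a constant $c\ge1$ with the following property. Let $\kappa\ge1$, let $N,b\ge1$ be integers, and let $L=\lceil\log_2(8\kappa Nb)\rceil$. Then there is a family of tasks with weight $\kappa$ and time-varying matrices $A_t,B_t,C_t$, all satisfying the LICQ, with*

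$$n=d\le L^c,\qquad n_z\le2n,\qquad T\le2N\kappa^2,$$

*which requires more than $L^{-c}\kappa^{1/2-\epsilon}$ iterations.*

**Proof:** See Appendix B. ∎

For example, let $N\le\kappa$ and $b=\lceil\kappa\rceil$. Then $L=O(\log\kappa)$, and for large $\kappa$ the controller of Proposition 1 with $\eta=1$ fits in this memory. The number of iterations needed on these tasks thus lies between $\kappa^{1/2-\epsilon}$ and $\kappa^{1/2}$, up to polylogarithmic factors.

**Remark 2.** Both theorems are worst-case statements, and the families depend on $N$ and $b$. Their sets $\mathcal Z_t$ are too complex to be copied into the record. The theorems do not cover known time-invariant constraints, for which a controller with unlimited computation could solve (3) in advance.

## V. Construction of the Hard Tasks

Fix integers $K\ge2$, $k\ge1$, $r\ge6$ and a prime $q\ge3Kr$. Set

$$D=q^2,\qquad M=q^r,\qquad\alpha=1+1/K,\qquad R=K^k,\qquad E=(KD)^k,$$

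and let $T\ge2NE$.

The idea is as follows. A lookup table can be written as a convex constraint that amplifies errors by at most $\alpha$. A chain of $K$ such links amplifies them by at most $\alpha^K<3$. We run $D$ copies of the chain. Each pointer value switches on $q$ copies, and two different values share very few of them. Most of the error therefore never enters the copies that matter, and the whole assembly again has amplification $\alpha$. It can then serve as one link at the next level.

### A. Labels

A *label* is a polynomial over $\mathbb F_q$ of degree less than $r$, so there are $M$ labels. Let $S_a\subset\mathbb F_q^2$ be the graph of the label $a$, and let $e(a)\in\{0,1\}^D$ be its indicator vector. Distinct labels agree at fewer than $r$ points. Hence the overlap $o(a,a')=|S_a\cap S_{a'}|/q$ satisfies

$$o(a,a)=1,\qquad o(a,a')\le\frac1{3K}\quad\text{for }a\ne a'. \tag{4}$$

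For $y\in\mathbb R^D$ define the *mass* and the *error with respect to $a$* by

$$\mu(y)=\frac{\mathbf 1^\top y}q,\qquad\varphi_a(y)=\frac{(\mathbf 1-e(a))^\top y}q.$$

Both linear functionals have norm at most one. Moreover, $\mu(e(a'))=1$ and $\varphi_a(e(a'))=1-o(a,a')$.

### B. Network and Schedule

Consider a rooted tree with levels $0,\dots,k$. Each node at a level $\ell<k$ is *internal* and has children $(i,p)$, with $i\in\mathbb F_q^2$ and $p\in\{1,\dots,K\}$. There are $E$ leaves and fewer than $2E$ nodes.

Each node $\nu$ has two *junctions*, $\mathrm{in}(\nu)$ and $\mathrm{out}(\nu)$, and each junction has a *height*. The junctions of the root have heights $0$ and $R$. The others are defined recursively. For an internal node $\nu$ at level $\ell$ and for each $i$:

- set $v_{i,0}=\mathrm{in}(\nu)$ and $v_{i,K}=\mathrm{out}(\nu)$;
- create new junctions $v_{i,1},\dots,v_{i,K-1}$, where the height of $v_{i,p}$ exceeds that of $\mathrm{in}(\nu)$ by $pK^{k-\ell-1}$;
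- give the child $(i,p)$ the junctions $\mathrm{in}=v_{i,p-1}$ and $\mathrm{out}=v_{i,p}$.

Every leaf then raises the height by one.

List the nodes in depth-first order, each node before its descendants. For each $i$, visit the children in the *reverse* order $p=K,\dots,1$. The $m$-th node of the list is assigned the time $t_\nu=mN<T$. The schedule has the following property.

**(O)** For every junction $v$, all leaves with $\mathrm{in}(\nu)=v$ precede all leaves with $\mathrm{out}(\nu)=v$.

Indeed, if $v$ was created as $v_{i,p}$, the former leaves lie in the subtree of $(i,p+1)$ and the latter in that of $(i,p)$. For the junctions of the root, one of the two groups is empty.

A *labeling* assigns a label $a_v$ to each junction $v$, with the zero polynomial at $\mathrm{in}(\mathrm{root})$. We write $a^\star$ for the label at $\mathrm{out}(\mathrm{root})$. Each leaf $\nu$ holds a *table* $\sigma_\nu$, which is a map from labels to labels. The tables are *consistent* with the labeling if

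$$\sigma_\nu(a_{\mathrm{in}(\nu)})=a_{\mathrm{out}(\nu)}\qquad\text{for every leaf }\nu. \tag{5}$$

Given a labeling, we call the root *active*. A child $(i,p)$ of $\nu$ is active if $\nu$ is active and $i\in S_{a_{\mathrm{in}(\nu)}}$. Level $\ell$ contains $(Kq)^\ell$ active nodes.

### C. Registers and Constraints

A vector in $\mathbb R^n$ is divided into registers $0,\dots,k$. Register $0$ has two blocks in $\mathbb R^D$. Every other register has blocks in $\mathbb R^D$ indexed by $(i,p)$, with $i\in\mathbb F_q^2$ and $0\le p\le K$. Thus

$$n=2D+k(K+1)D^2. \tag{6}$$

The initial state $x_S$ has $e(0)$ in the first block of register $0$ and zeros elsewhere.

The diagonal projection $P_t$ selects the coordinates *written* at time $t$. At $t=0$ these form the second block of register $0$. At the time of an internal node of level $\ell$ they form register $\ell+1$. At all other times $P_t=0$.

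The matrix $G_t\in\mathbb R^{2D\times n}$ selects the two blocks *read* at time $t$. At the time of the root these form register $0$. At the time of a node of level $\ell\ge1$ that is the child $(i,p)$ of its parent, they are the blocks $(i,p-1)$ and $(i,p)$ of register $\ell$. At all other times $G_t=0$.

We study the system

$$x_{t+1}=(I-P_t)x_t+P_tw_t+\xi_t,\qquad x_0=x_S, \tag{7}$$

where $w_t\in\mathbb R^n$ contains the data to be written and $\xi_t$ is a perturbation.

Finally, we define polyhedral cones $\mathcal K_t$ of triples $(y,y',w)\in\mathbb R^D\times\mathbb R^D\times\mathbb R^n$, to be imposed on $(G_tx_t,w_t)$. At the time of a leaf $\nu$ the condition is

$$(y,y')\in\operatorname{cone}\big\{\big(e(a'),e(\sigma_\nu(a'))\big):a'\text{ a label}\big\}. \tag{8}$$

At the time of an internal node, let $w_{i,p}$ denote the blocks of $w$ in the register being written. The condition is that $\big(y,y',(w_{i,0})_i,(w_{i,K})_i\big)$ belongs to

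$$\operatorname{cone}\Big\{\Big(e(a'),\ e(g'),\ \big(e(a')_i\,e(a')\big)_i,\ \big(e(a')_i\,e(g')\big)_i\Big):a',g'\text{ labels}\Big\}. \tag{9}$$

At all other times $\mathcal K_t$ is the whole space. Only the cones (8) depend on the tables, and $\mathcal K_t$ constrains $w$ only through $P_tw$.

### D. Properties

**Lemma 1.** *Let the tables be consistent with a labeling. Then (7) has a trajectory with $\xi=0$, with $x_t\in\{0,1\}^n$, $w_t=P_tw_t$ and $(G_tx_t,w_t)\in\mathcal K_t$ for all $t$, and with*

$$\sum_t\big(\|G_tx_t\|^2+\|w_t\|^2\big)\le H:=8q(Kq)^k.$$

**Proof:** Write $e(a^\star)$ at time $0$. At an active internal node $\nu$ write $w_{i,p}=e(a_{\mathrm{in}(\nu)})_i\,e(a_{v_{i,p}})$, and at an inactive one write zero. The register written by a node is not changed while its subtree is visited. By induction, an active node therefore reads $(e(a_{\mathrm{in}(\nu)}),e(a_{\mathrm{out}(\nu)}))$ and an inactive node reads zero. In view of (5), the vector tested in (8) or (9) is always a generator or zero.

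There are at most $2(Kq)^k$ active nodes, of which at most $2(Kq)^{k-1}$ are internal. Since $\|e(a)\|^2=q$, the sum is at most

$$q+2q\cdot2(Kq)^k+(K+1)q^2\cdot2(Kq)^{k-1}\le H.\qquad∎$$

Let $\bar y$ be the block of $w_0$ that is written at time $0$. Let $\hat a(w_0)$ be the label $a$ minimizing $\varphi_a(\bar y)$, with ties broken by a fixed rule. The next lemma is the core of the argument. Its tolerance for violations of the cones does not depend on the length $R$ of the chase.

**Lemma 2.** *Let the tables be consistent with a labeling. If a trajectory of (7) satisfies*

$$\Delta:=T\|\xi\|+\Big(\sum_t\operatorname{dist}\big((G_tx_t,w_t),\mathcal K_t\big)^2\Big)^{1/2}\le\frac1{12},$$

*then $\hat a(w_0)=a^\star$.*

**Proof:** Let $\hat x$ be the solution of (7) with the same $w$ and with $\xi=0$. Then $\|x_t-\hat x_t\|\le\sqrt T\|\xi\|$ for all $t$. For each node set

$$(y_\nu,y'_\nu)=G_{t_\nu}\hat x_{t_\nu},\qquad\delta_\nu=\operatorname{dist}\big((y_\nu,y_\nu',w_{t_\nu}),\mathcal K_{t_\nu}\big).$$

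The triangle inequality gives $\sum_\nu\delta_\nu^2\le\Delta^2$. We will use the following fact: if a linear functional is nonpositive on a cone, its value at a point is at most its norm times the distance of that point to the cone.

For an active node $\nu$, abbreviate $a=a_{\mathrm{in}(\nu)}$ and $g=a_{\mathrm{out}(\nu)}$, and define

$$\Phi_\nu=\varphi_g(y'_\nu)-\alpha\varphi_a(y_\nu).$$

*Leaves.* The functional $\varphi_g(y')-\alpha\varphi_a(y)$ vanishes on the generator of (8) with $a'=a$, by (5). By (4), its value on any other generator is at most $1-(1+\frac1K)(1-\frac1{3K})<0$. Its norm is at most $\sqrt{1+\alpha^2}\le2$. Hence

$$\Phi_\nu\le2\delta_\nu. \tag{10}$$

*Internal nodes.* Consider the functional

$$\Lambda=\varphi_g(y')-\alpha\varphi_a(y)-\frac1q\sum_{i\in S_a}\big[\varphi_g(w_{i,K})-\alpha^K\varphi_a(w_{i,0})\big].$$

With $o=o(a,a')$, its value on the generator $(a',g')$ of (9) is

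$$(1-o)\big[\varphi_g(e(g'))-\alpha+o\,\alpha^K\big].$$

This is zero if $a'=a$. If $a'\neq a$, the bracket is at most $1-\alpha+3/(3K)=0$. Moreover, $\|\Lambda\|^2\le1+\alpha^2+10/q\le4$. Thus $\Lambda\le2\delta_\nu$ at the point $(y_\nu,y'_\nu,w_{t_\nu})$.

Along $\hat x$, the child $(i,p)$ of $\nu$ reads exactly $(w_{i,p-1},w_{i,p})$. For $i\in S_a$ these children are active, and

$$\varphi_g(w_{i,K})-\alpha^K\varphi_a(w_{i,0})=\sum_{p=1}^K\alpha^{K-p}\Phi_{(i,p)}$$

because the sum telescopes. Therefore

$$\Phi_\nu\le2\delta_\nu+\frac1q\sum_{i\in S_a}\sum_{p=1}^K\alpha^{K-p}\Phi_{(i,p)}. \tag{11}$$

*The root.* The root reads $(e(0),\bar y)$, so $\Phi_{\mathrm{root}}=\varphi_{a^\star}(\bar y)$. The coefficients of the children in (11) lie in $(0,3/q]$. Induction from the leaves, using (10) and (11), followed by the Cauchy–Schwarz inequality gives

$$\varphi_{a^\star}(\bar y)\le2\sum_{\nu\text{ active}}\Big(\frac3q\Big)^{\mathrm{level}(\nu)}\delta_\nu\le2\Delta\Big(\sum_{\ell=0}^k\Big(\frac{9K}q\Big)^\ell\Big)^{1/2}\le3\Delta,$$

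where we used $q\ge18K$.

Now let $a\ne a^\star$. Every label differs from $a$ or from $a^\star$. By (4), the functional $\frac56\mu(y)-\varphi_{a^\star}(y')-\varphi_a(y')$ is therefore nonpositive on (9), and its norm is at most $3$. Evaluating it at the root yields

$$\varphi_a(\bar y)\ge\tfrac56-3\Delta-\varphi_{a^\star}(\bar y)\ge\tfrac56-6\Delta\ge\tfrac13>3\Delta\ge\varphi_{a^\star}(\bar y).\qquad∎$$

A nearly feasible trajectory must thus announce $a^\star$ at time $0$. The last lemma shows that a controller is unlikely to do so during the first $R$ iterations.

**Lemma 3.** *Let $M\ge200E^2RNb$. Draw a uniformly random labeling, and then uniformly random tables consistent with it. Suppose that $\mathcal Z_{t_\nu}$ is a function of $\sigma_\nu$ for each leaf $\nu$, and that all other task data are fixed. Then, for every $(N,b)$-controller and every fixed map $\psi$ from inputs to labels,*

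$$\Pr\big[\psi(u_0^j)=a^\star\text{ for some }j\le R\big]\le0.05.$$

**Proof:** See Appendix A. ∎

## VI. Conclusions

We showed that convexity, known dynamics, a fixed initial state and the LICQ do not make learning fast when time-varying constraints are seen through a finite horizon and a finite memory. In polylogarithmic dimension, the worst-case number of iterations is polynomial in $T/N$, and its exponent in $\kappa$ is $1/2$.

Two questions remain open. We do not know whether the exponent $1/3$ in Theorem 1 is optimal. Interior-point methods with one barrier per stage use about $\sqrt{nT}$ Newton steps in exact arithmetic (see [4, Section 1.2]). We also do not know whether a polynomial lower bound holds in a fixed dimension.

## VII. Appendix

### A. Proof of Lemma 3

We compare the true experiment with one in which each label influences the record only from a prescribed moment on. The entropy estimate is of the kind used for pointer chasing in [11]. By averaging, we may fix the seed.

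Call the steps $t_\nu-N+1,\dots,t_\nu$ the *turn* of the leaf $\nu$. Turns are disjoint and do not contain $t=0$. An entry recorded during the turn of $\nu$ depends only on the preceding record and on $\sigma_\nu$. All other entries depend only on the preceding record.

Let $\pi$ be the uniform distribution on all tables, and let $\tau$ be a record of $R$ iterations. For a leaf $\nu$, write $a=a_{\mathrm{in}(\nu)}$ and $g=a_{\mathrm{out}(\nu)}$, and let $h$ be the height of $\mathrm{in}(\nu)$. Let $\mathcal F_\nu$ be the set of tables that reproduce every entry of $\tau$ in the turns of $\nu$, each entry being computed from the part of $\tau$ before it. Define $\mathcal F_\nu^-\supseteq\mathcal F_\nu$ in the same way, using only iterations $1,\dots,h$.

*The comparison experiment.* Let $\mathbb P$ be the true joint law of the labeling and the record. Let $\mathbb Q$ be their law in the following experiment. The labeling is uniform, and each leaf starts with an independent table drawn from $\pi$. Just before its turn in iteration $h+1$, the leaf redraws its table uniformly from $\{\sigma\in\mathcal F_\nu^-:\sigma(a)=g\}$. If this set is empty, it keeps its table.

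We may restrict attention to records whose entries outside the turns are correct and whose sets $\mathcal F_\nu^-$ are nonempty, since both laws vanish elsewhere. Define

$$\rho_\nu=M\,\pi\big(\sigma(a)=g\mid\mathcal F_\nu^-\big).$$

If all $\rho_\nu$ are positive, the probabilities of $\tau$ given the labeling are

$$\prod_\nu\pi\big(\mathcal F_\nu\mid\sigma(a)=g\big)\quad\text{under }\mathbb P,\qquad\prod_\nu\pi(\mathcal F_\nu^-)\,\pi\big(\mathcal F_\nu\mid\mathcal F_\nu^-,\sigma(a)=g\big)\quad\text{under }\mathbb Q.$$

If some $\rho_\nu$ is zero, the probability under $\mathbb P$ is zero. In both cases $\mathbb P=\mathbb Q\prod_\nu\rho_\nu$. Hence the total variation distance satisfies

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}\Big(1-\prod_\nu\rho_\nu\Big)_+\le\sum_\nu\mathbb E_{\mathbb Q}(1-\rho_\nu)_+. \tag{12}$$

*One leaf.* If $h=0$, then $\rho_\nu=1$. Let $h\ge1$, and let $\tau^-$ be the record up to the end of the turn of $\nu$ in iteration $h$. It determines $\mathcal F_\nu^-$.

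Under $\mathbb Q$, labels are used only in redraws. The label of $\mathrm{in}(\nu)$ is first used in iteration $h$, by leaves $\nu'$ with $\mathrm{out}(\nu')=\mathrm{in}(\nu)$. By (O), these come after $\nu$. The label of $\mathrm{out}(\nu)$ is first used in iteration $h+1$. Thus the pair $(a,g)$ is uniform and independent of $\tau^-$.

Let $\pi_a$ be the law of $\sigma(a)$ when $\sigma$ is uniform on $\mathcal F^-_\nu$, and let $U$ be the uniform law on labels. Subadditivity of entropy gives $\sum_a\mathrm{KL}(\pi_a\|U)\le\ln(1/\pi(\mathcal F_\nu^-))$. By the inequalities of Pinsker and Jensen,

$$\mathbb E_{\mathbb Q}\big[(1-\rho_\nu)_+\mid\tau^-\big]=\frac1M\sum_a\mathrm{TV}(\pi_a,U)\le\sqrt{\frac{\ln(1/\pi(\mathcal F_\nu^-))}{2M}}. \tag{13}$$

Now fix the labeling and all randomness used by the other leaves. Then $\tau^-$ is a function of the initial table of $\nu$, and it is determined by the at most $RNb$ bits recorded in the turns of $\nu$. The possible sets $\mathcal F_\nu^-$ are the level sets of this function. They partition the tables into at most $2^{RNb}$ cells, so

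$$\mathbb E_{\mathbb Q}\ln(1/\pi(\mathcal F_\nu^-))\le RNb\ln2.$$

Together with (12), (13) and Jensen's inequality, this gives

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le E\sqrt{\frac{RNb\ln2}{2M}}\le0.042.$$

*Conclusion.* Under $\mathbb Q$, the label $a^\star$ is first used in iteration $R$, after time $0$. It is therefore independent of $u_0^1,\dots,u_0^R$. The event in the lemma has $\mathbb Q$-probability at most $R/M\le0.005$, and hence $\mathbb P$-probability at most $0.05$. ∎

### B. Proofs of Theorems 1 and 2

We first explain how the LICQ is enforced and fix the common parameters. We then realize (7) in two ways, one for each theorem.

*Enforcing the LICQ.* Let $\mathcal Z^0=\{z:Fz\le0\}$ be a polyhedral cone, and let $\mathcal Z=\{z:Fz\le f\}$ with $f>0$. Then $\mathcal Z$ contains $\mathcal Z^0$ and has the origin in its interior. Hoffman's bound [17] states that $\operatorname{dist}(z,\mathcal Z^0)\le C_F\|(Fz)_+\|$ for a constant $C_F$. For small $f$, all points of $\mathcal Z$ are thus within any prescribed tolerance of $\mathcal Z^0$.

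A linearly dependent set of rows of $F$ can be simultaneously active only if the corresponding entries of $f$ lie in a proper subspace. We choose $f$ outside these finitely many subspaces, so that the active rows are always independent. We call such a set $\mathcal Z$ a *regularization* of $\mathcal Z^0$, and we fix one for each cone and tolerance.

If all $\mathcal Z_t$ are regularizations and all $B_t$ are invertible, the task satisfies the LICQ. To see this, consider a vanishing linear combination of the gradients of the equality and active inequality constraints. Its components along $s_t$ force the coefficients of the inequalities to vanish. Its components along $u_t$ then do the same for the dynamics. The two endpoint constraints that remain involve distinct variables, so their coefficients vanish too.

*Common parameters.* With $L\ge3$ as in the respective theorem, set

$$r=2L,\qquad K=\big\lceil(12L)^{1/\epsilon}\big\rceil,$$

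and choose a prime $q\in[6KL,12KL]$ by Bertrand's postulate. Then

$$3Kr\le q\le K^{1+\epsilon},\qquad M=q^{2L}\ge32^L.$$

In both proofs we will have $k\le L$. By (6), there is a constant $c=c(\epsilon)$ such that $L^c$ bounds both $n$ and $2^{15}Kq^2$.

*Proof of Theorem 1.* Let $k$ be the largest integer with $2N(Kq^2)^k\le T$. If $k<1$, then $T/N<L^c$. The claimed bound is then less than one, and an unconstrained scalar integrator suffices. Otherwise $T\ge2NE$ and

$$T/N<2Kq^2(Kq^2)^k\le L^cR^{3+2\epsilon},$$

so $R\ge L^{-c}(T/N)^{1/3-\epsilon}$. Moreover, $200E^2RNb\le(8Tb)^3\le M$.

Use the integrator with initial state $x_S$ and weight $\kappa=10^4nT^3$. Set $\theta=\sqrt{4nT/\kappa}=1/(50T)$. Let $\mathcal Z_t$ be the regularization, with tolerance $\theta/\sqrt T$, of

$$\mathcal Z^0_t=\big\{(x,u):(I-P_t)u=0,\ (G_tx,x+u)\in\mathcal K_t\big\}.$$

The family consists of these tasks for all tables that are consistent with some labeling.

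Take the states from Lemma 1 and put $u_t=x_{t+1}-x_t$. Then $z_t\in\mathcal Z_t^0$ and all entries of $z_t$ lie in $\{0,\pm1\}$. Hence $J^*\le2nT$.

Now consider any trajectory of cost at most $2J^*$. It satisfies $\sum_t\operatorname{dist}(z_t,\mathcal Z_t)^2\le\theta^2$, and therefore $\sum_t\operatorname{dist}(z_t,\mathcal Z^0_t)^2\le4\theta^2$. It solves (7) with

$$w_t=x_t+u_t,\qquad\xi_t=(I-P_t)u_t.$$

We have $\|\xi_t\|\le\operatorname{dist}(z_t,\mathcal Z_t^0)$. The map $(x,u)\mapsto(G_tx,x+u)$ has norm at most $2$ and sends $\mathcal Z^0_t$ into $\mathcal K_t$. Consequently,

$$\Delta\le2\theta T+4\theta\le4\theta T=0.08<1/12.$$

Lemma 2 gives $\hat a(x_S+u_0)=a^\star$. By Lemma 3, for a random task of the family, the probability that $J^j\le2J^*$ for some $j\le R$ is at most $0.05$. By averaging, the same bound holds for some fixed task. ∎

*Proof of Theorem 2.* Let $k$ be the largest integer with $2^{15}q(Kq)^k\le\kappa$. If $k<1$, then $\kappa<L^c$ and the claim is again trivial. Otherwise set $T=2NE$. We have

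$$\kappa<2^{15}Kq^2(Kq)^k\le L^cR^{2+\epsilon},$$

so $R\ge L^{-c}\kappa^{1/2-\epsilon}$. Since $E\le\kappa^2$ and $R\le\kappa$, we also have $T\le2N\kappa^2$ and $200E^2RNb\le(8\kappa Nb)^5\le M$.

Set $\theta=\sqrt{2H/\kappa}\le1/45$ and $\gamma=1/(T\sqrt\kappa)$, and define

$$A_t=I-P_t,\qquad B_t=P_t+\gamma(I-P_t),\qquad C_t=G_t.$$

The matrices $B_t$ are invertible, and $n_z=2D+n\le2n$. Let $\mathcal Z_t$ be the regularization of $\mathcal K_t$ with tolerance $\theta/\sqrt T$, and form the family as before. System (1) is now (7) with $w_t=u_t$ and $\xi_t=\gamma(I-P_t)u_t$. Lemma 1 gives $J^*\le H$.

A trajectory of cost at most $2J^*$ has $\|u\|^2\le2H$, so $T\|\xi\|\le\theta$. It also has $\sum_t\operatorname{dist}(z_t,\mathcal K_t)^2\le4\theta^2$. Thus $\Delta\le3\theta<1/12$, and Lemma 2 gives $\hat a(u_0)=a^\star$. Lemma 3 and averaging complete the proof. ∎

### C. Proof of Proposition 1

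The notation in this section is independent of Section V. Let $\mathcal A$ be the affine space of output sequences of (1), and let $\Pi$ be the orthogonal projection onto it. Evaluating $\Pi$ is an unconstrained linear-quadratic tracking problem that uses only the known data.

Set $h=\sum_th_t$ and $\varrho=\|\Pi(0)\|$. Since $\|z\|^2\le h(z)\le\omega^2\|z\|^2$, we have $\varrho^2\le J^*\le\omega^2\varrho^2$. If $\varrho=0$, the zero input is optimal, so assume $\varrho>0$.

The controller starts with $v^0=0$ and $z^1=\Pi(0)$. In iteration $j$ it applies the inputs contained in $z^j$. At time $t$ it computes

$$\zeta_t=\arg\min_\zeta\ h_t(\zeta)+\omega\|\zeta-v_t^{j-1}\|^2$$

and records $y_t^j$, which is $2\zeta_t-v_t^{j-1}$ rounded to a grid of spacing $\chi/\sqrt{n_zT}$, where $\chi=\sqrt\eta\,\varrho/(2\omega^2)$. After the iteration it sets

$$z^{j+1}=\Pi(y^j),\qquad v^j=2z^{j+1}-y^j.$$

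The map $g=\nabla h/2$ is $\omega^2$-Lipschitz and is the gradient of a $1$-strongly convex function. By [18, Theorem 2.1.12], its increments satisfy

$$(1+\omega^2)\langle\Delta g,\Delta\zeta\rangle\ge\omega^2\|\Delta\zeta\|^2+\|\Delta g\|^2.$$

The unrounded update sends $v=\zeta+g(\zeta)/\omega$ to $\zeta-g(\zeta)/\omega$. Expanding the squared norms of the increments shows that this map is Lipschitz with constant $(\omega-1)/(\omega+1)\le\exp(-2/\omega)$. The reflection $2\Pi-I$ is an isometry.

At the optimizer $z^*$, the vector $g(z^*)$ is orthogonal to $\mathcal A$. Hence $v^*=z^*+g(z^*)/\omega$ and $y^*=z^*-g(z^*)/\omega$ are fixed by the unrounded iteration, and $\Pi(y^*)=z^*$. Both have norm at most $2\omega^2\varrho$, because $g(0)=0$ and $\|z^*\|\le\omega\varrho$. Rounding adds an error of norm at most $\chi$ per iteration, so

$$\|y^j-y^*\|\le2\omega^2\varrho\exp(-2j/\omega)+\omega\chi.$$

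For $j\ge\frac\omega2\ln(4\omega^3/\sqrt\eta)$, the right-hand side is at most $\sqrt\eta\,\varrho/\omega$. Smoothness and the orthogonality of $g(z^*)$ to $\mathcal A$ then give

$$J^{j+1}-J^*\le\omega^2\|z^{j+1}-z^*\|^2\le\eta\varrho^2\le\eta J^*.$$

Finally, $\|y^j\|\le5\omega^2\varrho$ for all $j$, so each recorded coordinate takes $O(\log(2n_zT\kappa/\eta))$ bits. ∎
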